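\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\PP}{\mathbb P}
\newcommand{\BL}{d_{\mathrm{BL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ucda}{\textsc{ucda}}

\title{One Early Noisy Unit: Exact Certificates for\\ Universal Partially Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which parameters of a neural network must be random if it is to approximate every conditional distribution? The certificate of Linhard and Filippone (2026) gives a sufficient condition: for $d_0$ inputs and $d_L$ outputs, the first layer should contain $d_L$ stochastic biases and $d_0$ further units that are fully deterministic. We replace it by a necessary and sufficient condition, valid for the standard activations. A masked network is universal exactly when its first layer has at least $d_0$ units and, at every input, some unit before the last hidden layer is noisy. One stochastic bias therefore suffices in every output dimension, and no unit has to be deterministic. We also characterize two stronger properties. Approximation of densities in total variation requires in addition that $d_L$ units be noisy, and all but one of them may sit in the last two layers. With prescribed scales and an activation such as $\tanh$, the only additional obstruction is a path of stochastic parameters that ends at the output. For inputs in a box, all three criteria are decided in linear time.
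\end{abstract}

\section{Introduction}
A Bayesian neural network expresses uncertainty through randomness in its parameters, and inference becomes more expensive as more of them are random. It is therefore useful to know how much randomness can be removed, and from where, before the network can no longer represent a given predictive distribution.

\citet{sharma} proved that a few Gaussian biases can make a network a universal conditional density approximator (\ucda). They remarked that the set of universal architectures is difficult to characterize exactly. \citet{lf} learn the set of stochastic parameters, called the mask. Their guarantee for the learned model is a certificate (their Proposition~4.7). It states that a network with $d_0$ inputs, $d_L$ outputs, at least two hidden layers and a continuous, strictly monotone, non-polynomial activation is a \ucda{} if its first layer has $d_L$ stochastic biases and $d_0$ units without any stochastic parameter.

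However, the certificate says nothing about the masks it rejects, and these include every learned mask on five of the eight datasets in that work. It gives weak approximation only, so the network need not have a density at all. It also lets the scales of the stochastic parameters be chosen freely, although the method fixes the prior scales in advance.

We address all three points. The constructions above keep the input and the noise in separate units so that both can be recovered exactly. This separation is unnecessary. If a unit holds $x+\sigma Z$ with small $\sigma$, its leading digits nearly determine $x$, while its trailing digits are nearly uniform. One wide layer can read both.

Our contributions are: \textbf{(1)} a necessary and sufficient certificate for the \ucda{} property, which lowers the number of stochastic biases from $d_L$ to one, the number of deterministic units from $d_0$ to zero, and the first-layer width from $d_0+d_L$ to the optimal value $d_0$ (Theorem~\ref{thm:main}); \textbf{(2)} a proof that no amount of independent Gaussian randomness in the last two layers gives universality, even at a single input (Proposition~\ref{prop:late}); \textbf{(3)} an exact certificate for approximation in total variation, with the exact cost of repairing a mask (Theorem~\ref{thm:tv}, Corollary~\ref{cor:repair}); \textbf{(4)} an exact certificate for prescribed scales (Theorem~\ref{thm:fixed}).

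\section{Background}
\paragraph{Notation} The input space $\X\subset\R^{d_0}$ is compact with non-empty interior. We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $\BL(P,Q)$ for the supremum of $|\int\phi\,dP-\int\phi\,dQ|$ over $1$-Lipschitz $\phi$ with $|\phi|\le1$. Thus $\BL\le2\TV$. A distance between random vectors means the distance between their laws. Integer parts $\lfloor\cdot\rfloor$, fractional parts $\{\cdot\}$ and products $\odot$ are taken coordinatewise.

\paragraph{Masked networks} A network with $L\ge2$ layers of widths $d_1,\dots,d_L$ has pre-activations
\[
f_1(x)=W_1x+b_1,\qquad f_l(x)=W_l\,\varphi(f_{l-1}(x))+b_l\quad(2\le l\le L).
\]
The parameters of a unit are its bias and its incoming weights. A \emph{mask} declares each parameter deterministic or stochastic. Stochastic parameters are independent Gaussians with positive standard deviations, called scales. We denote the law of the output $f_L(x)$ by $P_x$.

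Universal approximation requires growing width. Definition~4.6 of \citet{lf} leaves this growth implicit, and their proof uses it through the theorem of \citet{leshno}. We make it explicit. A \emph{widening} adds finitely many \emph{new} units to the layers $2,\dots,L-1$, and all added parameters are deterministic. The other units are called \emph{original}. A \emph{configuration} consists of a widening, values of the deterministic parameters, and means and scales of the stochastic ones.

\paragraph{Universality} A \emph{target} is a family $(Q_x)_{x\in\X}$ of laws on $\R^{d_L}$ that is continuous in $\BL$. A masked network is a \ucda{} if for every target and every $\eps>0$ some configuration has $\sup_x\BL(P_x,Q_x)\le\eps$. Restricting to targets with a continuous generator, as \citet{lf} do, gives the same notion (Remark~\ref{rmk:generator}). A family of laws or random vectors indexed by $\X$ is \emph{regular} if it has Lebesgue densities that depend continuously on $x$ in $L^1$.

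\paragraph{Activations} We use the following conditions.
\begin{itemize}
\item[(A1)] $\varphi$ is continuous, is not a polynomial, and is injective on some open interval.
\item[(A2)] $\R$ is a union of finitely many intervals, on each of which $\varphi$ is convex or concave.
\item[(A3)] $\varphi$ is $C^1$ outside a finite set, at whose points $\varphi'$ has finite one-sided limits.
\end{itemize}
We assume (A1) throughout. It is weaker than the hypothesis of \citet{lf}. All three conditions hold for $\tanh$, the logistic sigmoid, ReLU, leaky ReLU, ELU, softplus, GELU and SiLU.

\section{Related Works}
\paragraph{Expressiveness of stochastic networks} The closest results are the sufficient conditions of \citet{sharma} and \citet{lf}. Both use at least $d_L$ noise variables next to a deterministic copy of the input. Sharma et al.\ also allow the noise to enter at a later non-final hidden layer, and they observe that a Gaussian output layer alone produces only Gaussian laws. For fully stochastic mean-field networks, \citet{foong} show that two hidden layers can match any predictive mean and variance, while one ReLU layer restricts how the variance changes between inputs. \citet{farquhar} approximate the density of each output coordinate with one noise variable and $d_0+1$ first-layer units. We borrow from these works the device of shrinking unwanted scales. None of them characterizes the universal masks.

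\paragraph{Low-dimensional noise} Without a conditioning input, ReLU networks can transform one-dimensional noise into high-dimensional laws in Wasserstein distance \citep{bailey,perekrestenko,yang}. Like \citet{yang}, we pass to finitely supported laws and select an atom with a scalar variable. They also show, following \citet{arjovsky}, that approximation in an $f$-divergence needs as many noise dimensions as the target has. The dimension count in the necessity part of Theorem~\ref{thm:tv} is this argument. Models in which noise is added to the input are studied by \citet{shen} for the purpose of extrapolation.

\paragraph{Tools from probability} The near-uniformity of trailing digits is Poincar\'e's method of arbitrary functions \citep[see][]{engel}. Our lower bound for late noise uses indecomposable laws and shift-compactness \citep{parthasarathy}. Continuity of image measures in total variation is studied in general by \citet{alexandrova}. We prove the elementary versions that we need.

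\section{Methods}
We first characterize the \ucda{} property, and then strengthen the metric and restrict the scales. Appendix~\ref{app} contains the proofs.

\subsection{The exact certificate}
\begin{definition}[Early and late noise]
A first-layer unit is \emph{noisy at $x$} if its bias is stochastic or it has a stochastic weight from a coordinate $i$ with $x_i\ne0$. A unit in any other layer is \emph{noisy} (at every $x$) if it has a stochastic parameter. Let $e(x)$ be the number of units in layers $1,\dots,L-2$ that are noisy at $x$, and let $e:=\min_{x\in\X}e(x)$. For $L\ge3$, let $r$ be the number of noisy units in layers $L-1$ and $L$.
\end{definition}

If $\X$ contains the origin, then $e=e(0)$. If $\X$ is a box, the minimum is attained by setting to zero every coordinate whose range contains zero. In both cases one pass over the mask computes $e$ and $r$. Note that $e\ge1$ forces $L\ge3$.

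\begin{theorem}[Exact certificate]\label{thm:main}
Consider the condition
\begin{equation}\label{eq:cert}
d_1\ge d_0\qquad\text{and}\qquad e\ge1 .
\end{equation}
\textup{(i)} If \eqref{eq:cert} holds, the masked network is a \ucda. If also $d_l\ge d_0$ for all $l\le L-2$, only the last hidden layer has to be widened.

\noindent\textup{(ii)} Suppose that $d_L\ge2$ or that \textup{(A2)} holds. If the masked network is a \ucda, then \eqref{eq:cert} holds.
\end{theorem}

Part (i) does not use the interior of $\X$. It contains the certificate of \citet{lf}, whose conditions imply $d_1\ge d_0+d_L$ and $e\ge d_L$. It also covers masks without stochastic biases, for instance a single stochastic weight in one of the layers $2,\dots,L-2$. Part (ii) rests on two obstructions.

\begin{proposition}[A narrow first layer]\label{prop:narrow}
If $d_1<d_0$, there is a target for which $\sup_x\BL(P_x,Q_x)\ge1/4$ under every mask and every configuration.
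\end{proposition}

For deterministic networks this is a standard fact \citep[e.g.,][Proposition~3.2]{cheng}. Here one must also exclude that the input is transmitted through the variances.

\begin{proposition}[Late noise is never enough]\label{prop:late}
Suppose that $d_L\ge2$ or that \textup{(A2)} holds. There are a finitely supported law $\nu$ on $\R^{d_L}$ and $\eps_0>0$ such that
\[
\BL\Bigl(B+\sum_{j=1}^nA_j\varphi(U_j),\ \nu\Bigr)\ge\eps_0
\]
for every $n$ and all independent, possibly degenerate, Gaussians $U_j\in\R$ and $A_j,B\in\R^{d_L}$.
\end{proposition}

\begin{remark}[Fully stochastic networks]
The proof of Theorem~\ref{thm:main}(i) allows the added parameters to be stochastic as well. Hence a fully stochastic mean-field network with two hidden layers, the second of arbitrary width, is universal if and only if $d_1\ge d_0$. Under the hypothesis of Proposition~\ref{prop:late}, one hidden layer of arbitrary width is not universal.
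\end{remark}

\subsection{Approximating densities}
We call a masked network a \emph{\ucda{} in total variation} if for every regular target and every $\eps>0$ some configuration has $\sup_x\TV(P_x,Q_x)\le\eps$. This concerns the joint law of all output coordinates.

\begin{theorem}[Exact certificate in total variation]\label{thm:tv}
Assume \textup{(A3)}. The masked network is a \ucda{} in total variation if
\[
d_1\ge d_0,\qquad e\ge1,\qquad e+r\ge d_L .
\]
If $d_L\ge2$ or \textup{(A2)} holds, these conditions are also necessary.
\end{theorem}

So the count $d_L$ in the earlier certificates is needed for densities, although it is not needed for weak approximation. Even for densities, only one of the $d_L$ noisy units has to be early. That unit selects a mixture component and also spreads the component along one direction. Late units can supply the remaining directions.

\begin{corollary}[Cost of a repair]\label{cor:repair}
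Assume \textup{(A2)}, \textup{(A3)}, $L\ge3$ and $d_1\ge d_0$. The least number of mask entries that must be changed to obtain a \ucda{} is $\max\{0,1-e\}$. For a \ucda{} in total variation it is $\max\{0,\,1-e,\,d_L-e-r\}$.
\end{corollary}

\subsection{Prescribed scales}
Now prescribe a positive scale for every stochastic parameter. The network is a \emph{\ucda{} at these scales} if the configurations in the definition of a \ucda{} can be chosen to have them. The means remain free.

\begin{definition}[Stochastic path]
A \emph{stochastic path} is a sequence of units $v_l,\dots,v_L$, with $1\le l\le L$ and $v_i$ in layer $i$, such that consecutive units are joined by stochastic weights, and either $v_l$ has a stochastic bias or $l=1$ and $v_1$ has a stochastic parameter.
\end{definition}

A stochastic output bias is the case $l=L$. One forward sweep over the mask decides whether a stochastic path exists.

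\begin{theorem}[Exact certificate at prescribed scales]\label{thm:fixed}
Suppose that $d_L\ge2$ or that \textup{(A2)} holds, and prescribe arbitrary positive scales.

\noindent\textup{(a)} Let $\varphi$ be strictly monotone with $\varphi(0)=0$. The network is a \ucda{} at these scales if and only if \eqref{eq:cert} holds and there is no stochastic path.

\noindent\textup{(b)} Let $\varphi(t)\to0$ as $t\to-\infty$, and let $\varphi$ be positive and strictly increasing on some half-line $[t_1,\infty)$. The network is a \ucda{} at these scales if and only if \eqref{eq:cert} holds and no output bias is stochastic.
\end{theorem}

Case (a) covers $\tanh$, leaky ReLU and ELU. Case (b) covers the sigmoid, ReLU, softplus, GELU and SiLU. In neither case does the answer depend on the values of the scales. The certificate of \citet{lf} is neither necessary nor sufficient for this property. It rejects the mask in which all original hidden parameters are stochastic and the output layer is deterministic, and it accepts masks with a stochastic output bias.

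\section{Examples}
We run no new experiments, but apply the certificates to the $\tanh$ networks reported by \citet{lf}.

\paragraph{Learned masks} Their \texttt{UCI} networks have $L=3$, $d_1=100$, $d_0\le23$, $d_L\le2$ and at least seven stochastic first-layer biases. By Theorem~\ref{thm:tv}, every one of these masks is a \ucda{} before repair, even in total variation. The repairs of up to 34 parameters are not needed for expressiveness.

\paragraph{The bimodal target} Table~\ref{tab} sets our criteria beside their reported errors. The three universal cases have the three smallest errors. The failure of the full mask at fixed scales is attributed there to the lack of deterministic first-layer units. Theorem~\ref{thm:fixed} identifies its stochastic paths as the obstruction that survives widening. Those experiments use a fixed width, so the agreement is only an illustration.

\begin{table}[ht]
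\centering\small
\caption{Universality according to Theorems~\ref{thm:main} and~\ref{thm:fixed} for $0\in\X$, and the Wasserstein-1 errors reported by \citet{lf}.}\label{tab}
\begin{tabular}{lccccc}
\toprule
&&\multicolumn{2}{c}{free scales}&\multicolumn{2}{c}{prescribed scales}\\
stochastic parameters&$e$&universal&error&universal&error\\
\midrule
one first-layer bias&1&yes&0.075&yes&0.074\\
one first-layer weight&0&no&0.320&no&0.284\\
64 in the output layer&0&no&0.465&no&0.495\\
all&64&yes&0.111&no&5.411\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For the standard activations, we have determined which masks give a universal partially stochastic network. The first layer must be as wide as the input, and every input must meet noise before the last hidden layer. Densities require $d_L$ noisy units in total, and prescribed scales require that the noise at the output can be suppressed. There are no other obstructions.

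\subsection{Limitations and Future Work}
\paragraph{Rates.} Like the certificate they replace, our theorems concern the law at each single input, allow unbounded widths and means, and do not show that training finds the approximation. Reading trailing digits takes a rapidly oscillating map, so separate noise units may well be more efficient at a given width.

\paragraph{Irregular activations.} For $d_L=1$ and activations that violate (A2), we prove sufficiency only. We do not characterize the universal masks in that case.

\subsection{AI Use Statement}
The results, proofs and text of this paper were produced by an AI system. The proofs have not been formally verified.

\begin{thebibliography}{99}
\bibitem[Alexandrova et al.(1999)]{alexandrova} D.~E. Alexandrova, V.~I. Bogachev and A.~Yu. Pilipenko. On the convergence of induced measures in variation. \emph{Sbornik: Mathematics}, 190, 1999.
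\bibitem[Arjovsky and Bottou(2017)]{arjovsky} M.~Arjovsky and L.~Bottou. Towards principled methods for training generative adversarial networks. \emph{ICLR}, 2017.
\bibitem[Bailey and Telgarsky(2018)]{bailey} B.~Bailey and M.~Telgarsky. Size-noise tradeoffs in generative networks. \emph{NeurIPS}, 2018.
\bibitem[Cheng et al.(2026)]{cheng} Z.~Cheng, L.-L. Wang and Z.~Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem[Engel(1992)]{engel} E.~M. R.~A. Engel. \emph{A Road to Randomness in Physical Systems}. Springer, 1992.
\bibitem[Farquhar et al.(2020)]{farquhar} S.~Farquhar, L.~Smith and Y.~Gal. Liberty or depth: Deep Bayesian neural nets do not need complex weight posterior approximations. \emph{NeurIPS}, 2020.
\bibitem[Foong et al.(2020)]{foong} A.~Y.~K. Foong, D.~R. Burt, Y.~Li and R.~E. Turner. On the expressiveness of approximate inference in Bayesian neural networks. \emph{NeurIPS}, 2020.
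\bibitem[Leshno et al.(1993)]{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.
\bibitem[Linhard and Filippone(2026)]{lf} M.~P. Linhard and M.~Filippone. Sparsifying stochasticity, not capacity: Partial stochasticity via deep weight factorization of prior scales. arXiv:2610.09886, 2026.
\bibitem[Parthasarathy(1967)]{parthasarathy} K.~R. Parthasarathy. \emph{Probability Measures on Metric Spaces}. Academic Press, 1967.
\bibitem[Perekrestenko et al.(2020)]{perekrestenko} D.~Perekrestenko, S.~M\"uller and H.~B\"olcskei. Constructive universal high-dimensional distribution generation through deep ReLU networks. \emph{ICML}, 2020.
\bibitem[Pinkus(1999)]{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8, 1999.
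\bibitem[Sharma et al.(2023)]{sharma} M.~Sharma, S.~Farquhar, E.~Nalisnick and T.~Rainforth. Do Bayesian neural networks need to be fully stochastic? \emph{AISTATS}, 2023.
\bibitem[Shen and Meinshausen(2023)]{shen} X.~Shen and N.~Meinshausen. Engression: Extrapolation through the lens of distributional regression. arXiv:2307.00835, 2023.
\bibitem[Yang et al.(2021)]{yang} Y.~Yang, Z.~Li and Y.~Wang. On the capacity of deep generative networks for approximating distributions. arXiv:2101.12353, 2021.
\end{thebibliography}

\appendix
\section{Theoretical Results and Proofs}\label{app}
We write $q:=d_L$ and take $\eps\in(0,1)$. The letter $Z$ denotes a standard Gaussian of the appropriate dimension. The mean of a deterministic parameter is its value. A \emph{shallow network} is a deterministic network with one hidden layer.

\subsection{Auxiliary results}
For $0<s\le s'$, the density of $\mathcal N(m,s'^2)$ is at least $s/s'$ times that of $\mathcal N(m,s^2)$. Hence, for any $s,s'>0$,
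\begin{equation}\label{eq:scale}
\TV\bigl(\mathcal N(m,s^2),\mathcal N(m,s'^2)\bigr)\le|s'/s-1| .
\end{equation}

\begin{lemma}[Shallow approximation]\label{lem:uat}
\textup{(i)} For compact $K\subset\R^n$, shallow networks are dense in $C(K,\R^q)$.
\textup{(ii)} Assume \textup{(A3)}, and let $G$ be $C^1$ near a compact box $K$. For every $\delta>0$ there is a shallow network $\Psi$ such that $\Psi-G$ has supremum norm and Lipschitz constant at most $\delta$ on $K$.
\end{lemma}
\begin{proof}
Part (i) is the theorem of \citet{leshno}. For non-polynomial $\varphi\in C^1$, shallow networks approximate every $C^1$ function together with its first derivatives, uniformly on compact sets \citep[Theorem~4.1]{pinkus}. Since $K$ is convex, this gives (ii) for such $\varphi$, and in particular for $\tanh$.

Otherwise $\varphi$ has one-sided slopes $a_-\ne a_+$ at some point $t_*$. As $\eta\downarrow0$,
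\[
\eta^{-1}\bigl(\varphi(t_*+\eta t)+\varphi(t_*-\eta t)-2\varphi(t_*)\bigr)\to(a_+-a_-)|t|
\]
in supremum norm and Lipschitz seminorm on compact intervals. On such an interval the translates of $|t|$ span the continuous piecewise linear functions, and these approximate $\tanh$ in the same sense. So each unit of a $\tanh$ network can be replaced by finitely many $\varphi$ units.
\end{proof}

A \emph{finite mixture} is a target $\nu_x=\sum_{i=1}^mp_i(x)\delta_{y_i}$ with fixed atoms and continuous weights.

\begin{lemma}[Finite mixtures]\label{lem:mix}
Every target is a limit of finite mixtures in $\BL$, uniformly in $x$.
\end{lemma}
\begin{proof}
Finitely supported laws are dense in $\BL$. By compactness, finitely many relatively open sets cover $\X$, on each of which $Q_x$ is within $\eps$ of one finitely supported law. Mix these laws with a subordinate partition of unity and use the convexity of $\BL$.
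\end{proof}

\begin{lemma}[Trailing digits]\label{lem:digits}
Let $(V_x)$ be a regular family in $\R^k$. For $N\in\mathbb N$ put $V_x^N:=(\lfloor NV_x\rfloor+T)/N$, where $T$ is independent and uniform on $[0,1)^k$. Then $\sup_x\TV(V_x,V_x^N)\to0$ as $N\to\infty$.
\end{lemma}
\begin{proof}
The density of $V_x^N$ is obtained by averaging that of $V_x$ over the cells of the grid $N^{-1}\mathbb Z^k$. The averaging operators are contractions of $L^1$ and converge to the identity on continuous functions of compact support. They therefore converge uniformly on compact subsets of $L^1$, and the densities of the $V_x$ form such a set.
\end{proof}

\begin{lemma}[Decoder]\label{lem:dec}
Let $E:\X\to\R^n$ be continuous and injective, and let $(\nu_x)$ be a finite mixture. For every $\eps$ there are $\delta>0$, $M\in\mathbb N$ and a smooth $g:\R^n\times\R\to\R^q$, and for each $x$ a set $B_x\subset[0,1)$ of measure at most $\eps$ and a $1$-periodic function $\gamma_x:\R\to\R^q$, with the following properties.
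\begin{itemize}
\item[\textup{(i)}] $\gamma_x$ is constant on each interval $[a/M,(a+1)/M)$, $a\in\mathbb Z$, and $\TV(\gamma_x(T),\nu_x)\le\eps$ for $T$ uniform on $[0,1)$.
\item[\textup{(ii)}] $g(u,t)=\gamma_x(t)$ whenever $\|u-E(x)\|\le\delta$ and $\{t\}\notin B_x$.
\item[\textup{(iii)}] Let $U_x\in\R^n$ and $V_x\in\R$ be random and arbitrarily dependent. Suppose that $(V_x)$ is regular and $\PP(\|U_x-E(x)\|>\delta)\le\eps$ for all $x$. Then $\sup_x\TV(g(U_x,NV_x),\nu_x)\le5\eps$ for all large $N$.
\end{itemize}
These properties persist if $\delta$ is decreased.
\end{lemma}
\begin{proof}
Let $c_0=0$ and $c_i=p_1+\dots+p_i$. Take $M\ge4(m+1)/\eps$ and $\eta=1/M$. The functions $c_i\circ E^{-1}$ are continuous on the compact set $E(\X)$. By the Weierstrass theorem and uniform continuity, there are polynomials $\bar c_i$ and $\delta>0$ with $|\bar c_i(u)-c_i(x)|\le\eta$ whenever $\|u-E(x)\|\le\delta$. Let $\chi$ be smooth, zero on $(-\infty,0]$ and one on $[\eta,\infty)$. For $t\in[0,1]$ put
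\[
g(u,t):=\chi(t)\chi(1-t)\sum_{i=1}^m\chi\bigl(t-\bar c_{i-1}(u)\bigr)\,\chi\bigl(\bar c_i(u)-t\bigr)\,y_i .
\]
All derivatives vanish at $t=0$ and $t=1$, so the periodic extension in $t$ is smooth. Set $\gamma_x(t):=y_i$ if $\lfloor M\{t\}\rfloor/M\in[c_{i-1}(x),c_i(x))$. Let $B_x$ consist of the points of $[0,1)$ within $2\eta$ of some $c_i(x)$. Its measure is at most $4\eta(m+1)\le\eps$.

If $t\in[c_{i-1}(x),c_i(x))\setminus B_x$ and $\|u-E(x)\|\le\delta$, then $\gamma_x(t)=y_i$, the $i$th term of $g(u,t)$ equals $y_i$, and the other terms vanish. This proves (ii). It also proves (i), since that interval has length $p_i(x)$.

For (iii), Lemma~\ref{lem:digits} gives $\TV(\{NV_x\},T)\le\eps$ for all $x$ and all large $N$. Then $g(U_x,NV_x)\ne\gamma_x(NV_x)$ has probability at most $3\eps$, and $\TV(\gamma_x(NV_x),\nu_x)\le2\eps$.
\end{proof}

\begin{remark}[Continuous generators]\label{rmk:generator}
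If $G$ is continuous, the laws of $G(x,Z)$ form a target by dominated convergence. Conversely, Lemma~\ref{lem:mix} and Lemma~\ref{lem:dec}(iii) with $U_x=x$ and $V_x=Z$ show that every target is a uniform limit of targets of this form.
\end{remark}

\begin{lemma}[Small Lipschitz perturbations]\label{lem:stable}
Let $S$ have a Lebesgue density on $\R^q$. For every $\eps$ there is $\delta>0$ such that $\TV(S+R(S),S)\le\eps$ for all $R:\R^q\to\R^q$ with supremum norm and Lipschitz constant at most $\delta$.
\end{lemma}
\begin{proof}
Finite mixtures of uniform laws on cubes are dense among the laws with a density, and measurable maps do not increase $\TV$. So we may take $S$ uniform on a cube $K$ of side $a$. For $\delta<\min\{1,a/2\}$, the map $\Phi=\mathrm{id}+R$ is a homeomorphism of $\R^q$ by the contraction principle. Let $K'$ be the concentric cube of side $a-2\delta$. For Borel $A\subset K'$ we have $\Phi^{-1}(A)\subset K$ and $\operatorname{vol}(A)\le(1+\delta)^q\operatorname{vol}(\Phi^{-1}(A))$. Thus $\PP(\Phi(S)\in A)\ge(1+\delta)^{-q}\PP(S\in A)$, which gives
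\[
\TV(\Phi(S),S)\le1-(1+\delta)^{-q}(1-2\delta/a)^q.\qedhere
\]
\end{proof}

\paragraph{Relays.} By (A1) there is a compact interval $I$, with a point $t_0$ in its interior $I^\circ$, on which $\varphi$ is injective and has no zero. Suppose that the pre-activation of a unit $v$ ranges over a compact set $K$ on which $\varphi$ is injective. A \emph{relay} of $v$ is a unit of the next layer whose only non-zero mean weight comes from $v$, with weight and bias chosen to map $\varphi(K)$ into $I^\circ$. If the relays carry no noise, the activation at the end of a chain of relays is a continuous injective function on $K$ of the pre-activation of $v$.

\subsection{The exact certificate}
\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
By Lemma~\ref{lem:mix} it suffices to approximate a finite mixture $(\nu_x)$. Widen, if necessary, so that $d_l\ge d_0$ for $l\le L-2$.

\textit{Step 1: encoding.} We choose stochastic parameters, called sources, in one layer $l_0\le L-2$. If there is a stochastic first-layer bias, or a stochastic parameter in layers $2,\dots,L-2$, take one such parameter as the only source. Otherwise let $l_0=1$, and for every input coordinate that has a stochastic outgoing weight take one such weight as a source. In both cases the sources belong to at most $d_0$ units.

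In each layer $l\le L-2$ choose $d_0$ units, called carriers, including the units that own a source. Give the $j$th first-layer carrier the mean pre-activation $t_0+\alpha x_j$, with $\alpha>0$ so small that it stays in $I^\circ$. In later layers let the $j$th carrier be a relay of the preceding $j$th carrier, with $K=I$. All other units in these layers get mean weights zero and mean bias $t_0$. Give the sources the scale $\sigma$, and for now set all other scales to zero.

The pre-activations of the carriers in layer $l_0$ have the law of
\[
U_x=E(x)+\sigma\,s(x)\odot Z,
\]
where $E:\X\to(I^\circ)^{d_0}$ is continuous and injective and $s$ is continuous. Moreover $s(x)\ne0$ for every $x$. This is clear for a bias. For a weight in a layer $l_0\ge2$ it holds because $\varphi$ has no zero in $I$, and for first-layer weights it holds because $e(x)\ge1$. The sum $V_x:=\mathbf 1^\top U_x$ is thus Gaussian with continuous mean and continuous positive variance, so $(V_x)$ is regular.

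\textit{Step 2: decoding.} Take $\delta$ and $g$ from Lemma~\ref{lem:dec}, with $\delta$ so small that the $\delta$-neighborhood of $E(\X)$ lies in $I^{d_0}$. Next choose $\sigma$ with $\PP(\|U_x-E(x)\|>\delta)\le\eps$ for all $x$, and then $N$ as in part (iii) of that lemma. The continuous map $G(u):=g(u,N\mathbf 1^\top u)$ satisfies $\TV(G(U_x),\nu_x)\le5\eps$.

When $U_x\in I^{d_0}$, the carriers of layer $L-2$ have activations $H(U_x)$, with $H$ continuous and injective on $I^{d_0}$. By Lemma~\ref{lem:uat}(i), a shallow network $\Psi$ is within $\eps$ of $G\circ H^{-1}$ on $H(I^{d_0})$. Realize $\Psi$ with new units in layer $L-1$ and the mean output bias, and set all other mean output weights to zero. The output is within $\eps$ of $G(U_x)$ with probability at least $1-\eps$. Therefore $\BL(P_x,\nu_x)\le\eps+2\eps+10\eps$.

\textit{Step 3: the remaining scales.} As in \citet{lf}, give all other stochastic parameters a common scale $\sigma'$. The output is jointly continuous in $x$, $\sigma'$ and the underlying standard Gaussians. For each value of these Gaussians it thus converges, uniformly in $x$, to the output of Step 2 as $\sigma'\downarrow0$. By bounded convergence, some $\sigma'>0$ gives $\sup_x\BL(P_x,\nu_x)\le14\eps$. This step applies equally if added parameters are declared stochastic.
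\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:narrow}]
Choose an interior point $x^0$ of $\X$ with no zero coordinate. Let $\rho>0$ be so small that the closed ball of radius $\rho$ around $x^0$ lies in $\X$, and $|x_i/x_i^0-1|\le1/(2d_1)$ on this ball for all $i$. Let $Q_x$ be the point mass at $(\|x-x^0\|/\rho,0,\dots,0)$.

Fix a configuration. Since $d_1<d_0$, the mean of $W_1$ annihilates a unit vector $w$. Put $x^1=x^0+\rho w$. The vectors $f_1(x^0)$ and $f_1(x^1)$ have independent Gaussian coordinates and the same mean. The variance of coordinate $j$ has the form $\sigma_{j0}^2+\sum_i\sigma_{ji}^2x_i^2$. So the two standard deviations are either both zero or have a ratio within $1/(2d_1)$ of one. By \eqref{eq:scale}, $\TV(f_1(x^0),f_1(x^1))\le1/2$. The later layers apply a Markov kernel that does not depend on $x$, so $\TV(P_{x^0},P_{x^1})\le1/2$.

The function $\min\{1,|y_1|\}$ has integrals $0$ and $1$ under $Q_{x^0}$ and $Q_{x^1}$. Its integrals under $P_{x^0}$ and $P_{x^1}$ differ by at most $1/2$. One of the two errors is therefore at least $1/4$.
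\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:late}]
If $q\ge2$, let $F$ consist of the origin and the first two basis vectors. If $q=1$, let $F=\{1,2,4,\dots,2^K\}$, where $K$ is the number of intervals in (A2). Let $\nu$ be uniform on $F$.

In both cases a non-zero vector is the difference of at most one ordered pair of points of $F$. It follows that $\nu$ is not a convolution of two laws that are both different from point masses. Indeed, if their supports contained $a\ne a'$ and $b\ne b'$, then $(a+b,a'+b)$ and $(a+b',a'+b')$ would be distinct pairs in $F$ with the same non-zero difference.

Suppose that sums $Y_n$ of the stated form, with any numbers of terms, converge in law to $\nu$.

\textit{Step 1: the output layer becomes deterministic.} Fix a coordinate. Given the variables $U_j$, this coordinate of $Y_n$ is Gaussian with some standard deviation $S_n$. Let $a>0$ and $\eta=a/(2|F|)$. On $\{S_n>a\}$, the conditional probability that the coordinate is within $\eta$ of the corresponding coordinate of a point of $F$ is at most $|F|\eta/a=1/2$. The unconditional probability tends to one, so $\PP(S_n>a)\to0$. Hence $Y_n$ minus its conditional mean tends to zero in probability. The conditional means
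\[
\bar Y_n=b_n+\sum_jX_{n,j},\qquad X_{n,j}=a_{n,j}\,\varphi(U_{n,j}),
\]
thus converge in law to $\nu$. Here $a_{n,j}$ and $b_n$ are deterministic, and the summands are independent.

\textit{Step 2: one summand produces the limit.} Choose $t$ such that the characteristic function of $\nu$ has modulus $\varrho\in(0,1)$ at $t$. Put $\psi_{n,j}=|\mathbb E\exp(\mathrm i\langle t,X_{n,j}\rangle)|$, so that $\prod_j\psi_{n,j}\to\varrho$. For large $n$ there is a first index $j_n$ with $\prod_{j\le j_n}\psi_{n,j}<\sqrt\varrho$. Then
\begin{equation}\label{eq:blocks}
\prod_{j<j_n}\psi_{n,j}\ge\sqrt\varrho,\qquad\liminf_n\prod_{j>j_n}\psi_{n,j}\ge\sqrt\varrho .
\end{equation}
Split the sum into the blocks $j<j_n$, $j=j_n$ and $j>j_n$. Each block is tight after its coordinatewise median is subtracted. To see this, suppose $\PP(\|\bar Y_n\|\le R)>1-\beta$ with $\beta<1/2$. By independence and Fubini's theorem, the block lies in some ball of radius $R$ with probability greater than $1-\beta$. Each coordinate of the median is then within $R$ of that of the center.

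Along a subsequence the three centered blocks converge in law, and the total shift is bounded and may be assumed to converge. So $\nu$ is a translate of the convolution of the three limits. By the observation above, two limits are point masses and the third is a translate of $\nu$. Since $\sqrt\varrho>\varrho$, \eqref{eq:blocks} shows that the third is the limit of the middle block. We obtain maps
\[
g_n(z)=a_n\varphi(m_n+s_nz)+c_n,\qquad z\in\R,
\]
such that $g_n(Z)$ converges in law to $\nu$.

\textit{Step 3: one summand is not enough.} If $q\ge2$, the range of $g_n$ lies on a line. No line meets three sufficiently small balls around the points of $F$, which is a contradiction.

Let $q=1$, $R>0$ and $0<\eta\le1/4$. The interval $[-R,R]$ is a union of at most $K$ intervals $\Omega$ on which $g_n$ is convex or concave. For $y\in F$ put $\Omega_y=\{z\in\Omega:|g_n(z)-y|<\eta\}$. We claim that all but at most one of these sets have measure at most $16R\eta$. In the convex case let $y_0$ be the least point of $F$ for which the set is non-empty, and take $z_0\in\Omega_{y_0}$. If $y>y_0$ and $z,z'\in\Omega_y$ satisfy $z_0<z<z'$, then
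\[
\frac{2\eta}{z'-z}\ge\frac{g_n(z')-g_n(z)}{z'-z}\ge\frac{g_n(z)-g_n(z_0)}{z-z_0}\ge\frac1{4R}.
\]
So the part of $\Omega_y$ to the right of $z_0$ has diameter at most $8R\eta$, and the same holds on the left. The concave case follows by changing signs. This proves the claim.

There are $K+1$ points in $F$ and at most $K$ intervals. For every $n$, some $y\in F$ therefore has
\[
\PP(|g_n(Z)-y|<\eta)\le\PP(|Z|>R)+16KR\eta .
\]
Choose $R$ and then $\eta$ so that the right side is below $1/(2|F|)$. Convergence in law makes the left side tend to $1/|F|$ for each of the finitely many $y$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Proposition~\ref{prop:narrow} gives $d_1\ge d_0$. Suppose $e(x)=0$ for some $x$. In every configuration, the layers $1,\dots,L-2$ are deterministic at $x$. The pre-activations of layer $L-1$ are then independent Gaussians, independent of the output parameters. By Proposition~\ref{prop:late}, $\BL(P_x,\nu)\ge\eps_0$, so the constant target $\nu$ cannot be approximated.
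\end{proof}

\subsection{Approximating densities}
We use one standard fact. If $\kappa$ has a Lebesgue density, then $\mu\mapsto\mu*\kappa$ is uniformly continuous from $\BL$ to $\TV$. For a smooth density of compact support this holds because $y\mapsto\kappa(A-y)$ is Lipschitz uniformly in $A$. The general case follows by approximation in $L^1$.

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
\textit{Necessity.} Convolving a target with a narrow Gaussian gives a regular target that is uniformly close in $\BL$. A \ucda{} in total variation is therefore a \ucda, and Theorem~\ref{thm:main} gives \eqref{eq:cert}. Fix $x$ with $e(x)=e$. Given the activations $h$ of the preceding layer, the pre-activations of a layer have the law of $(m_j(h)+s_j(h)Z_j)_j$. Here $m_j$ and $s_j$ are Lipschitz, and $s_j=0$ unless the unit is noisy at $x$. By (A3), $P_x$ is thus the image of a Gaussian on $\R^{e+r}$ under a locally Lipschitz map. If $e+r<q$, it is carried by a Lebesgue null set and has distance one from every law with a density.

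\textit{Sufficiency, Step 1: smoothing the target.} Choose a set $J$ of $\min\{r,q\}$ output coordinates that contains all noisy output units. To the other coordinates $j\in J$ assign distinct noisy units $v(j)$ of layer $L-1$. Put $k=\max\{1,q-|J|\}$, so that $k\le e$, and number the outputs so that $\{k+1,\dots,q\}\subset J$. Let $Z_J\in\R^q$ have independent standard Gaussian coordinates in $J$ and zeros elsewhere. Let $\kappa$ be the law of $\tau((T,0)+Z_J)$, where $T$ is independent and uniform on $[0,1)^k$ and is padded with zeros. This law has a density.

Translations act equicontinuously on compact subsets of $L^1$. For a regular target we can thus fix $\tau>0$ with $\TV(Q_x*\kappa,Q_x)\le\eps$ for all $x$. By Lemma~\ref{lem:mix} and the fact above, some finite mixture satisfies
\begin{equation}\label{eq:smooth}
\sup_x\TV(\nu_x*\kappa,Q_x)\le2\eps .
\end{equation}

\textit{Step 2: reduction to additive noise.} By (A1) and (A3), we may choose $t_0$ and $I$ so that $\varphi$ is a $C^1$ diffeomorphism near $I$ and
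\[
|\varphi(t)/\varphi(t_0)-1|\le\beta:=\eps/(d_2+\dots+d_L)\qquad(t\in I),
\]
where the $d_l$ are the original widths. Give the first $d_0$ units of layer $1$ the mean pre-activations $t_0+\alpha x_j\in I^\circ$, with $\alpha>0$. All other original hidden units get mean weights zero and mean bias $t_0$. New relays carry every original unit of the layers below $L-2$ up to layer $L-2$.

Stochastic first-layer parameters get the scale $\sigma$. To each noisy unit of a later layer we assign a nominal standard deviation: $\sigma$ in layers $2,\dots,L-2$, $\sigma'$ in layer $L-1$, and $\tau$ in layer $L$. Its stochastic parameters get the common scale that produces this conditional standard deviation when all original units of the preceding layer have pre-activation $t_0$. This is possible since $\varphi(t_0)\ne0$. The mean weight from $v(j)$ to output $j$ is $\tau/(\sigma'\varphi'(t_0))$, and all other mean weights from original units to the output are zero. The new units of layer $L-1$ realize a shallow network $\Psi$, chosen in Step 3.

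Define a surrogate model with the same conditional means, in which every noisy unit after layer $1$ receives independent Gaussian noise of exactly its nominal standard deviation. In the surrogate, the $n=d_1+\dots+d_{L-2}$ original pre-activations of the layers up to $L-2$ form a vector
\[
U_x=E(x)+\sigma\,s(x)\odot Z .
\]
Here $E:\X\to(I^\circ)^n$ is continuous and injective, $s$ is continuous, and $s(x)$ has $e(x)\ge k$ non-zero entries. The input of $\Psi$ is $H(U_x)$, where $H$ acts coordinatewise and is a $C^1$ diffeomorphism near $I^n$. After a constant is absorbed in the mean output bias, the unit $v(j)$ contributes
\[
\tau\,\frac{\varphi(t_0+\sigma'Z'_j)-\varphi(t_0)}{\sigma'\varphi'(t_0)}
\]
to output $j$, with an independent standard Gaussian $Z'_j$. As $\sigma'\downarrow0$, the fraction converges to $Z'_j$ in $C^1$ on compact intervals. By truncation and Lemma~\ref{lem:stable}, it converges in total variation.

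Take $\delta,M,g,\gamma_x,B_x$ from Lemma~\ref{lem:dec}, with the $\delta$-neighborhood of $E(\X)$ inside $I^n$. Fix $\sigma$ with $\PP(\|U_x-E(x)\|>\delta)\le\eps/2$ for all $x$. Fix $\sigma'$ so small that, in the surrogate, some original pre-activation of layer $L-1$ leaves $I$ with probability at most $\eps/2$, and the contributions of the $v(j)$ are jointly within $\eps$ of the $\tau Z'_j$ in total variation.

Stochastic weights join original units only. So if the original pre-activations of a layer lie in $I$, each true conditional standard deviation in the next layer is within a factor $1\pm\beta$ of its nominal value. Couple the network and the surrogate layer by layer. As long as they agree and the original pre-activations stay in $I$, \eqref{eq:scale} lets each noisy unit be coupled with failure probability at most $\beta$. The two outputs thus differ with probability at most $2\eps$. Altogether, for every $\Psi$ and $x$,
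\begin{equation}\label{eq:surrogate}
\TV\bigl(P_x,\ \Psi(H(U_x))+\tau Z_J\bigr)\le3\eps,
\end{equation}
with $Z_J$ independent of $U_x$.

\textit{Step 3: extracting $k$ uniform variables.} Let $A\in\R^{k\times n}$ have entries $A_{ij}=j^{\,i-1}$. Any $k$ of its columns are linearly independent. So $V_x:=AU_x$ is a non-degenerate Gaussian with continuous mean and covariance, and $(V_x)$ is regular. With $\Sigma_x$ the covariance of $U_x$, Gaussian regression gives
\[
U_x=W_x+C_xV_x,\qquad C_x=\Sigma_xA^\top(A\Sigma_xA^\top)^{-1},
\]
where $W_x$ is independent of $V_x$ and $C:=\sup_x\|C_x\|<\infty$. By Lemma~\ref{lem:digits}, fix $N$ with $\TV(V_x,V_x^N)\le\eps$ for all $x$.

Let $\omega:\R^k\to\R^k$ be smooth and $\mathbb Z^k$-periodic, with $\omega(v)=v$ on a subset of $[0,1)^k$ of measure at least $1-\eps$. Define the smooth map
\[
G(u):=g\bigl(u,N(Au)_1\bigr)+\tau\bigl(\omega(MNAu),0\bigr).
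\]
Apply Lemma~\ref{lem:uat}(ii) to $G\circ H^{-1}$ on the box $H(I^n)$. For any $\delta'>0$, it gives $\Psi$ such that $\Psi\circ H-G$ has supremum norm and Lipschitz constant at most $\delta'$ on $I^n$. Let $R$ be this difference composed with the nearest-point projection onto $I^n$. It obeys the same bounds on all of $\R^n$. Put
\[
Y_x(v):=\gamma_x(Nv_1)+\tau\bigl((\{MNv\},0)+Z_J\bigr)+R(W_x+C_xv).
\]
We have $\Psi(H(U_x))+\tau Z_J=Y_x(V_x)$ unless $\|U_x-E(x)\|>\delta$, or $\{NV_{x,1}\}\in B_x$, or $\omega(MNV_x)\ne\{MNV_x\}$. With $V_x^N$ in place of $V_x$, each of the last two events has probability at most $\eps$. The union of all three thus has probability at most $4\eps$. Both $V_x$ and $V_x^N$ are independent of $(W_x,Z_J)$, so exchanging them costs a further $\eps$. With \eqref{eq:surrogate} we get
\begin{equation}\label{eq:ideal}
\TV\bigl(P_x,Y_x(V_x^N)\bigr)\le8\eps .
\end{equation}

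\textit{Step 4: removing the approximation error.} Let $\Lambda=\lfloor MNV_x^N\rfloor$ and $T=\{MNV_x^N\}$. The density of $V_x^N$ is constant on the cells of $(MN)^{-1}\mathbb Z^k$, so $T$ is uniform and independent of $\Lambda$. By Lemma~\ref{lem:dec}(i), $\Gamma:=\gamma_x(NV^N_{x,1})$ equals $\gamma_x(\Lambda_1/M)$ and satisfies $\TV(\Gamma,\nu_x)\le\eps$. Now
\[
Y_x(V_x^N)=\Gamma+\tau\bigl((T,0)+Z_J\bigr)+R\Bigl(W_x+C_x\frac{\Lambda+T}{MN}\Bigr).
\]
Condition on $\Lambda$, $W_x$ and the first $k$ coordinates of $Z_J$. The remaining randomness is $S=\tau(T,Z_{J,k+1},\dots,Z_{J,q})$, which has a fixed density on $\R^q$. The right side is a constant plus $S+\tilde R(S)$, where $\tilde R$ is bounded by $\delta'$ and has Lipschitz constant at most $\delta'C/(\tau MN)$. By Lemma~\ref{lem:stable}, we can choose $\delta'$, independently of $x$ and of the conditioning, so that deleting $\tilde R$ costs at most $\eps$. After the deletion, the unconditional law is that of $\Gamma$ convolved with $\kappa$, which is within $\eps$ of $\nu_x*\kappa$. Together with \eqref{eq:smooth} and \eqref{eq:ideal}, this gives $\sup_x\TV(P_x,Q_x)\le12\eps$.
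\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:repair}]
Changing one entry affects one unit, so it raises each of $e$ and $e+r$ by at most one. This gives both lower bounds. If $e=0$, making one first-layer bias stochastic gives $e=1$. At least $d_L-r$ output units are not noisy, and making the bias of one of them stochastic raises $r$ by one. Doing so until $e+r\ge d_L$ attains the second bound.
\end{proof}

\subsection{Prescribed scales}
\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\textit{Necessity.} Condition \eqref{eq:cert} follows from Theorem~\ref{thm:main}. In case (a), let $v_l,\dots,v_L$ be a stochastic path, and fix $x\in\X$ with no zero coordinate. Let $u_i$ be the pre-activation of $v_i$, and let $\sigma_i$ be the scale of the weight from $v_{i-1}$ to $v_i$. Given the earlier layers, $u_l$ is Gaussian with standard deviation at least some $s_l>0$ that depends only on $x$ and the scales. Define recursively
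\[
a_i=\frac{s_i}{2L},\qquad s_{i+1}=\sigma_{i+1}\min\{|\varphi(a_i)|,|\varphi(-a_i)|\}>0 .
\]
If $|u_i|>a_i$, then $u_{i+1}$ is conditionally Gaussian with standard deviation at least $s_{i+1}$. A Gaussian with standard deviation at least $s_i$ lies in $[-a_i,a_i]$ with probability at most $1/(2L)$. Hence $\PP(|u_L|>a_L)\ge1/2$ and $\BL(P_x,\delta_0)\ge\min\{1,a_L\}/2$ in every configuration with these scales. For $l=L$ the argument does not involve $\varphi$, which settles case (b).

\textit{Sufficiency, Step 1: a reduction.} Fix a finite mixture $(\nu_x)$. Choose $c$ so that all coordinates of $E(x):=(x+c\mathbf 1,1,\dots,1)\in\R^{d_1}$ are at least one on $\X$. Take $\delta$ and $g$ from Lemma~\ref{lem:dec}. Give the first-layer unit $j$ the mean pre-activation $K_jE_j(x)$, with $K_j>0$, and put $U_{x,j}:=f_{1,j}(x)/K_j$. Original units of layers $2,\dots,L-1$ get mean weights zero, and so do the connections from original units to the output. Let $\Xi_x$ be the contribution of the stochastic output weights to the output. In both cases the output bias is deterministic.

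If layers $2,\dots,L-2$ contain a noisy unit, fix one, call it $v$, and let $V_x$ be its pre-activation. Otherwise let $V_x=\mathbf 1^\top U_x$. We will choose the $K_j$ and the mean biases so that, for all $x$, each of the following holds with probability at least $1-\eps$:
\begin{itemize}
\item[(P1)] $\|U_x-E(x)\|\le\delta$;
\item[(P2)] $\|\Xi_x\|\le\eps$;
\item[(P3)] all original pre-activations in layers $1,\dots,L-2$ lie in a fixed compact set on which $\varphi$ is injective;
\item[(P4)] $V_x=V'_x$, where $(V'_x)$ is a regular family.
\end{itemize}
This suffices. By (P1), (P4) and Lemma~\ref{lem:dec}(iii), some $N$ gives $\TV(g(U_x,NV_x),\nu_x)\le6\eps$ for all $x$. Let new relays carry the first-layer units, and $v$ if it is used, up to layer $L-2$. They do not affect the original hidden units. On the event (P3), the pair $(U_x,V_x)$ is a continuous function of the resulting activations, which range over a compact set. By Lemma~\ref{lem:uat}(i), new units in layer $L-1$ compute $g(U_x,NV_x)$ within $\eps$ on this event. With (P2), the output is within $2\eps$ of $g(U_x,NV_x)$ with probability at least $1-2\eps$. So $\BL(P_x,\nu_x)\le2\eps+4\eps+12\eps$.

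If no unit $v$ is used, (P4) holds with $V'_x=V_x$, because $e(x)\ge1$ makes $V_x$ Gaussian with continuous mean and continuous positive variance. Otherwise we may write $V_x=b+S_xZ$, with $Z$ independent of the earlier layers and $S_x\ge0$ continuous in $x$ for each value of their parameters. Any family of this form with $\PP(S_x>0)=1$ for all $x$ is regular, by \eqref{eq:scale} and dominated convergence.

\textit{Step 2: case (a).} Call an original hidden unit \emph{exposed} if a chain of stochastic weights leads from it to an output unit. There is no stochastic path, so exposed units have deterministic biases and exposed first-layer units have no stochastic parameter. By definition, every stochastic weight from a hidden unit into an exposed unit or an output unit starts at an exposed unit.

Put $K_j=\alpha$ for exposed first-layer units and $K_j=K$ for the others. Give all later original hidden units the mean bias $\alpha>0$. Exposed coordinates of $U_x$ equal those of $E(x)$, and the other coordinates have standard deviation $O(1/K)$ uniformly in $x$. A large $K$ therefore gives (P1), whatever $\alpha$ is. Since $\varphi(0)=0$, induction over the layers shows that all exposed activations tend to zero as $\alpha\downarrow0$, almost surely and uniformly in $x$. A small $\alpha$ gives (P2).

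With $K$ and $\alpha$ fixed, the pre-activations are almost surely bounded over $\X$. Since $\varphi$ is injective on $\R$, this gives (P3). Finally, each original hidden pre-activation is conditionally Gaussian, possibly degenerate, with non-zero mean. It is thus almost surely non-zero, and so is its activation. If $v$ is used, this gives $S_x>0$ almost surely, and hence (P4).

\textit{Step 3: case (b).} Put $K_j=K$ for all $j$. Once the earlier layers are fixed, the deviation of an original pre-activation from its mean is tight uniformly in $x$, and it does not depend on that mean. We can therefore choose $K$, and then the mean biases of layers $2,\dots,L-2$ in turn, so large that (P1) holds and all original pre-activations in layers $1,\dots,L-2$ exceed $t_1$ with probability at least $1-\eps/2$. Truncating them from above gives (P3).

On the same event the corresponding activations are at least $\varphi(t_1)>0$. If $v$ is used, then $S_x\ge s_0$ on this event for a constant $s_0>0$, and $V'_x=b+\max\{S_x,s_0\}Z$ gives (P4). Last, let the mean biases of the original units in layer $L-1$ tend to $-\infty$. Their activations tend to zero almost surely and uniformly in $x$, so sufficiently negative values give (P2).
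\end{proof}

\end{document}
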